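# Continuous- and Discrete-Time Gradient Descent on Linear Networks: Which Architectures Have Relative Loss Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line gradient descent on an acyclic linear network with one free weight per edge, for losses that are convex in the matrix the network computes. Call an input-output pair *private* if it is joined by a subnetwork that serves no other pair and shares no hidden unit with the rest. From almost every start, the continuous-time regret is bounded against every matrix supported on the private pairs. Against every other matrix the worst-case regret grows linearly in time, whatever the learning rate. We prove this converse for all layered networks, with any pattern of connections, and for all acyclic networks whose edges have generic relative learning rates. The same classification holds for a class of analytic link functions, where in the layered case we require depth at least three. In discrete time, with bounded gradients and step size a small multiple of $1/\sqrt T$, the two cases give regret $O(\sqrt T)$ (resetting the weights when they grow large) and $\Omega(T)$. We also identify the networks whose matrix follows mirror descent. They form a strictly smaller class than those with relative loss bounds.

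## 1 Introduction

This paper asks how the architecture of a network decides whether gradient descent on its weights has a relative loss bound. Warmuth and Jagota [WJ97] proved such bounds for updates defined by a link function, assuming that the loss is convex in the weights or in their images under the link. A hidden layer generally destroys this convexity, even if all units are linear.

Our model is the following. A *network* is a finite directed acyclic graph without parallel edges or isolated vertices. Its sources are the inputs, its sinks are the outputs, and the other vertices are hidden units. Each edge $e$ has a weight $\omega[e]\in\mathbf R$. Let $P$ be the set of *pairs* $p=(i,o)$ of an input and an output that are joined by a path. The network computes the matrix $W(\omega)\in\mathbf R^P$ with entries
$$W_p(\omega)=\sum_{\text{paths from } i \text{ to } o}\ \ \prod_{e\text{ on the path}}\omega[e].$$

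At time $t$ the learner incurs the loss $L_t(W(\omega_t))$, where $L_t$ is convex and differentiable. We write $g_t=\nabla L_t(W(\omega_t))$. Fix a link function $f$, a learning rate $\eta>0$ and relative rates $\rho_e>0$. The continuous-time (CT) and discrete-time (DT) *main updates* of [WJ97] are
$$\frac{d}{dt}f(\omega_t[e])=-\eta\rho_e\; g_t\cdot\partial_eW(\omega_t),\tag{1}$$
$$f(\omega_{t+1}[e])=f(\omega_t[e])-\eta\rho_e\; g_t\cdot\partial_eW(\omega_t).\tag{2}$$
The identity link with all $\rho_e=1$ gives ordinary backpropagation. The link $\operatorname{arcsinh}$ gives an exponentiated gradient update with signed weights [KW97, GHS20]. Both are *admissible* in the sense of Section 2.

The regret against a matrix $W^*\in\mathbf R^P$ is
$$R_T(W^*)=\int_0^T\big(L_t(W(\omega_t))-L_t(W^*)\big)\,dt,$$
with a sum over $T$ trials in the DT case. In CT we assume that $g_t$ is integrable and that the solution exists on $[0,T]$. A CT *relative loss bound* has the form $R_T(W^*)\le K/\eta$, where $K$ does not depend on $T$ or on the losses.

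The edges of a network split into *blocks*. An edge from an input directly to an output is a block by itself. Every other block consists of all edges that touch one connected component of the graph on the hidden units, ignoring directions. Each path lies in a single block. A block is *private* if it touches only one input and one output, and a pair is *private* if some private block joins it.

Our main result is that, for admissible links and almost every start,

> the CT update has a relative loss bound against $W^*$ if and only if $W^*_p=0$ for every pair $p$ that is not private. Otherwise its worst-case regret is linear in $T$.

The "if" part holds for every network. To state the conditions for the converse, call a hidden unit *short* if it is adjacent to both an input and an output. We need any one of the following.

- **(A)** There is no short unit.
- **(B)** The link is the identity, and no short unit is adjacent to another hidden unit.
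- **(C)** The rates $(\rho_e)$ lie outside a null set that depends on the network.

Call a network *layered* if all input-output paths through hidden units have the same length, its depth. Layered networks of depth at least three satisfy (A). Those of depth two satisfy (B) for the identity link. Thus ordinary backpropagation is covered on every layered network. Table 1 gives examples.

**Table 1:** Ordinary CT backpropagation from almost every start. The dense networks have $k\ge2$ layers and more than one pair.

| Network | Bounded regret against | Is $W$ following mirror descent? |
|---|---|---|
| $W_i=a_ib_i$ | all $W^*$ | yes |
| dense layers, $W=V_k\cdots V_1$ | only $W^*=0$ | no |
| $W=V_0+V_k\cdots V_1$ | all $W^*$ | no |
| $W_1=z_1b_1a_1+z_2(b_2a_1+b_3a_2)$, $\ W_2=z_3b_4a_2$ | only $W^*=0$ | no |

In the last row the second input uses no edge of the path $z_1b_1a_1$. An indirect connection through other hidden units is enough to destroy the bound.

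Earlier bounds for reparameterized gradient descent mostly come from a reduction to the main update, now called mirror descent. Amid and Warmuth [AW20a, AW20b] gave such a reduction in CT, and DT bounds for networks with one path per input. Li, Wang, Lee and Arora [LWLA22] showed that commuting parameterizations yield mirror descent. For bijective reparameterizations that induce a Hessian metric, Ghai, Lu and Hazan [GLH22] proved regret $O(T^{2/3})$. Barakat et al. [BKP+26] improved this to $O(\sqrt T)$ and gave one two-dimensional reparameterization with linear regret. Their lower bound repeats a closed loop, as do ours and those of [SFJ26]. Shamir [Sha18] showed that a network with direct input-output connections competes with linear predictors. Our upper bound combines this phenomenon with the analysis of [WJ97].

The main contribution is the converse. A network may have many more weights than pairs, so returning $W$ to its starting value does not close a loop. All the weights must return, and we must rule out that they record the cumulative gradient in some indirect way. We do this at a saddle point, which the learner need never visit. An irreducibility argument shows that an open set of weight vectors can be steered to such saddles. Analyticity then carries the conclusion to almost every start.

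## 2 Properties of link functions and blocks

The distance function of a link $f$ is $\Delta_f(x^*,x)=\int_x^{x^*}(f(r)-f(x))\,dr$. In particular $\Delta_f(0,x)=\int_0^x rf'(r)\,dr$. We call $f$ *admissible* if it is a real-analytic bijection of $\mathbf R$ with $f'>0$ and, for some constant $K$,
$$x^2f'(x)\le K\,(1+\Delta_f(0,x))\quad\text{for all }x.\tag{3}$$
All links applied to the weights below are admissible. By rescaling $\eta$ we assume $f'(0)=1$.

Define the analytic vector fields $X_p$ and the scaled cumulative gradient $s_t$ by
$$X_p(\omega)[e]=\frac{\rho_e\,\partial_eW_p(\omega)}{f'(\omega[e])},\qquad s_t=-\eta\int_0^tg_r\,dr .$$
Then (1) reads $\dot\omega_t=\sum_p\dot s_t[p]\,X_p(\omega_t)$.

Give the vertices heights that increase strictly along edges, with inputs at height 0 and outputs at height 1. Let $\kappa_e>0$ be the rise along $e$. For a block $B$, let $W^B$ be its contribution to $W$, and put
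$$\Phi_B(\omega)=\sum_{e\in B}\frac{\kappa_e}{\rho_e}\Delta_f(0,\omega[e]),\qquad \Phi=\sum_B\Phi_B .$$
The function $\Phi_B$ is nonnegative and tends to infinity with the weights of $B$. The $\kappa_e$ sum to one along each input-output path. Hence the derivative of $\Phi_B$ along $X_p$ is
$$X_p\Phi_B=\sum_{e\in B}\kappa_e\,\omega[e]\,\partial_eW_p=W_p^B.\tag{4}$$
This is the Euler identity behind the familiar balancing laws of homogeneous networks [DHL18]. By convexity and (4),
$$\eta R_T(W^*)\le\eta\int_0^Tg_t\cdot(W(\omega_t)-W^*)\,dt=\Phi(\omega_0)-\Phi(\omega_T)+W^*\cdot s_T,\tag{5}$$
with equality for linear losses.

Now let $B$ be a private block for $p$. Only $X_p$ moves its weights. Let $\beta(s)$, $s\in I$, be the maximal integral curve of $X_p$ on $B$, with $\beta(0)$ the initial weights. At time $t$ the weights of $B$ are $\beta(s_t[p])$. Put
$$\sigma(s)=W_p^B(\beta(s)),\qquad \Psi(s)=\Phi_B(\beta(s)).$$
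By (4), $\Psi'=\sigma$.

**Lemma 1** *For almost every start, $\sigma'>0$ and $\sigma$ maps $I$ onto $\mathbf R$. Thus $F=\sigma^{-1}$ is a link function with domain $\mathbf R$.*

**Proof** Write $w=W_p^B$. Its critical points form a null set. From any other start, $\sigma'=\sum_e\rho_e(\partial_ew)^2/f'(\omega[e])>0$.

The flow preserves volume in the coordinates $f(\omega[e])$, because $\partial_ew$ does not depend on $\omega[e]$. Let $Q$ be the set of points whose forward orbit stays in a given closed ball. The time-one map $\varphi$ sends $Q$ injectively into itself, so $\int_Qw\circ\varphi=\int_Qw$. Since $w\circ\varphi>w$ almost everywhere, $Q$ is null. Hence almost every forward orbit is unbounded.

On such an orbit $\sigma$ becomes positive, since otherwise $\Psi$ would never increase. Suppose $\sigma$ were bounded above. Then $\Psi$ would grow at most linearly, and the orbit would exist for all $s>0$. By (4), Cauchy-Schwarz and (3),
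$$\sigma^2\le\sigma'\sum_e\frac{\kappa_e^2}{\rho_e}\,\omega[e]^2f'(\omega[e])\le K'\sigma'\,(1+\Psi).$$
So $\sigma'\ge c/s$ for large $s$, which contradicts boundedness. Thus $\sigma\to+\infty$ at the right end of $I$. The same argument for $-w$ handles the left end. ■

## 3 Derivation of closed loops from a saddle point

By (5), a stream of linear losses that restores all weights but changes $s$ produces regret, and it can be repeated. We now construct such streams. Let $\mathbf e_p$ be the unit vector of the pair $p$.

**Proposition 2** *Assume (A), (B) or (C), and let $p$ be a pair that is not private. For almost every $\omega_0$ and every neighborhood $V$ of $\omega_0$, there are $\delta>0$ and pairs $p_1,\dots,p_m$ with the following property. For every $\omega$ close enough to $\omega_0$ and either sign, there are times $\tau_j\in[-1,1]$ with*
$$\textstyle\sum_j\tau_j\mathbf e_{p_j}=\pm\delta\,\mathbf e_p$$
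*such that following $X_{p_1},\dots,X_{p_m}$ for these times leads from $\omega$ back to $\omega$ inside $V$.*

Let $\mathcal L$ be the Lie algebra generated by the fields $X_q$, $q\in P$, with bracket $[X,Y]=DY\,X-DX\,Y$. This algebra also appears in [LWLA22, MGP23]. Let $\mathcal L'$ be the span of the brackets of length at least two. Our aim is to prove
$$X_p(\omega)\in\mathcal L'(\omega).\tag{6}$$

To explain (6), we append $s$ to the state, much as time is appended in [SJ72]. The fields $(X_q,\mathbf e_q)$ generate an algebra $\tilde{\mathcal L}$. Its value at $(\omega,s)$ is spanned by these fields together with $\mathcal L'(\omega)\times\{0\}$. So (6) says exactly that $(0,\mathbf e_p)\in\tilde{\mathcal L}(\omega,s)$.

We use two classical facts about the Lie algebra $\mathcal G$ generated by a family of analytic vector fields.

- **(F1)** [Nag66, Sus73] The flow of any member of $\mathcal G$ preserves the distribution $x\mapsto\mathcal G(x)$. It reaches only points that can also be reached by composing flows of the generators, with times of either sign.
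- **(F2)** [Kre74] Suppose $\dim\mathcal G(x)=k$ near $x_0$. For every $\epsilon>0$ there are $k$ generators such that the composition of their flows, applied to $x_0$, has rank $k$ as a function of the $k$ times at some point of $(0,\epsilon)^k$.

The flows of $\tilde{\mathcal L}$ commute with translations of $s$. Hence, by (F1), property (6) is preserved by the flow of every member of $\mathcal L$.

### The saddle

Fix a pair $p=(i,o)$ that is not private, and put $\gamma_e=\sqrt{\rho_e}$. In case (B), set aside the short units and let $v$ list the scaled weights $\omega[e]/\gamma_e$ of their edges. In cases (A) and (C), nothing is set aside and $v$ is empty.

Let $H$ be the set of remaining hidden units that lie on paths from $i$ to $o$. Let $z$ list the scaled weights of the edges from $i$ into $H$, and $a$ those of the edges from $H$ to $o$. Let $y$ list all other weights, unscaled. There is no direct edge from $i$ to $o$, so
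$$W_p=z^\top M(y)\,a+\tfrac12v^\top S_pv$$
for a symmetric matrix $S_p$.

The matrix $M$ is block diagonal, with one part $M_C$ for each connected component $C$ of $H$. Its entry $(e,e')$ is $\gamma_e\gamma_{e'}$ times the sum, over the paths with first edge $e$ and last edge $e'$, of the product of the inner weights.

Each field $X_q$ is the direct sum of a field $X_q^\circ$ in $(z,a,y)$ and a linear field $S_qv$ with $S_q$ symmetric. The field $X_p^\circ$ vanishes at $(0,0,y)$, and its Jacobian there is
$$A=\begin{pmatrix}0&M&0\\ M^\top&0&0\\0&0&0\end{pmatrix}.$$

Regard the entries of $y$ as indeterminates. In case (C), do the same with the $\gamma_e$ of the edges listed in $z$ and $a$. In every case $M=0$ when all indeterminates are zero. Under (A) and (B) this is because $H$ contains no short unit.

Let $\mathbf F$ be the field of real rational functions in the indeterminates. Over $\mathbf F$, as over $\mathbf R$, the matrices $M_C$, $M_C^\top M_C$ and $M_CM_C^\top$ have the same rank. Let $\pi_C$ be the characteristic polynomial of $M_C^\top M_C$ on its range. It is also that of $M_CM_C^\top$ on its range. Proving controllability through irreducibility, as we do next, is an idea from structured linear systems [HM79].

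**Lemma 3** *The polynomials $\pi_C$ are irreducible over $\mathbf F$ and pairwise distinct.*

**Proof** Put $N=M_C^\top M_C$ and $D=\det(I+\lambda N)$. An indeterminate $\xi$ enters $M_C$ in the form $M_0+\xi M_1$. Here $M_1$ has rank at most one, since a path through a given edge consists of a prefix and an independently chosen suffix. So every minor of $M_C$ is affine in $\xi$. By the Cauchy-Binet formula, $D$ has degree at most two in $\xi$.

Factor $D=\prod_jD_j$ into irreducible real polynomials in $\lambda$ and the indeterminates. Since $D=1$ at $\lambda=0$, we may assume the same of each $D_j$. For $\lambda>0$ and real arguments we have $D\ge1$. A factor of degree one in $\xi$ would have a real zero with $\lambda>0$. Therefore each indeterminate occurs in at most one factor. As formal series,
$$\sum_j\log D_j=\log D=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\lambda^k\operatorname{tr}N^k .$$
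Hence every monomial of every $\operatorname{tr}N^k$ takes all its indeterminates from a single factor.

Form a bipartite multigraph on the rows and columns of $M_C$, with one edge for each path from $i$ to $o$ through $C$. Two paths that meet at a hidden unit can exchange suffixes, so they lie in the same component of this multigraph. Since $C$ is connected, so is the multigraph. It therefore has a closed walk that uses every edge. This walk contributes to some $\operatorname{tr}N^k$ a monomial containing every indeterminate of $M_C$. All coefficients are nonnegative, so the monomial does not cancel.

Thus one factor contains all the indeterminates. Any other factor would be a polynomial in $\lambda$ alone. It would divide the value of $D$ at zero indeterminates, which is 1. So $D$ is irreducible, and by Gauss's lemma it is irreducible in $\mathbf F[\lambda]$. The same holds for $\pi_C(x)=x^rD(-1/x)$, where $r=\operatorname{rank}M_C$.

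Finally, the coefficient $-\operatorname{tr}N$ of $\pi_C$ is nonconstant, and different components involve disjoint sets of indeterminates. So the $\pi_C$ are distinct. ■

**Lemma 4** *Over $\mathbf F$, the vectors $A^kX_q^\circ(0,0,y)$ with $k\ge1$ and $q\in P$ span the range of $A$.*

**Proof** These vectors depend only on the $(z,a)$-parts of $X_q^\circ(0,0,y)$, which are polynomials. Their span $\mathcal S$ is $A$-invariant and lies in the range of $A$.

Fix a component $C$. Some edge touches $C$ and lies on no path from $i$ to $o$, for otherwise $C$ would define a private block for $p$. Suppose this edge enters $C$. Then it lies on a path from an input $i'\ne i$ through $C$ to $o$.

Take $q=(i',o)$. The $z$-part of $X_q^\circ(0,0,y)$ is zero. Its $a$-part $b$ has nonnegative coefficients, and its restriction $b_C$ is nonzero. Every column of $M_C$ is nonzero with nonnegative coefficients, so
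$$M_Cb_C\neq0.\tag{7}$$

Thus $\mathcal S$ contains a vector of $\bigoplus_{C'}\operatorname{range}M_{C'}$ whose $C$-part is nonzero. On these summands $A^2$ has the distinct irreducible characteristic polynomials $\pi_{C'}$. Applying $\prod_{C'\ne C}\pi_{C'}(A^2)$ leaves a nonzero vector of $\operatorname{range}M_C$. By irreducibility, $\mathcal S$ contains all of $\operatorname{range}M_C$. Applying $A$ shows that it also contains $\operatorname{range}M_C^\top$.

If the edge leaves $C$, use a pair $(i,o')$ and exchange the roles of $z$ and $a$. ■

### Proof of Proposition 2

Let $\mathfrak s$ be the matrix Lie algebra generated by the $S_q$, and let $\operatorname{ad}=[S_p,\cdot\,]$ act on it. This map is self-adjoint for the trace inner product. Choose a real point $y^0$ at which

1. $M$ has its maximal rank,
2. the vectors of Lemma 4 span the range of $A$, and
3. no nonzero eigenvalue of $\operatorname{ad}$ is an eigenvalue of $A$.

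Each requirement holds outside the zero set of a nonzero polynomial. For the third, which matters only in case (B), recall that $A=0$ at $y=0$. In case (C), a suitable $y^0$ exists for all rates outside a null set. The union of these sets over $p$ is the null set in (C).

*Step 1: a manifold of saddles.* The rank of $M$ is constant near $y^0$. So near $(0,0,y^0)$ the set
$$\mathcal N=\{(z,a,y):\ M(y)^\top z=0,\ M(y)a=0\}$$
is a manifold, and its tangent space at that point is $\ker A$.

The field $X_p^\circ$ vanishes on $\mathcal N$. This is clear for its $z$- and $a$-parts. For the $y$-part, extend $a$ to a smooth section of $\ker M(y)$. Differentiating $Ma=0$ gives $z^\top(\partial M)a=-z^\top M\,\partial a=0$.

Let $A_n$ be the Jacobian of $X_p^\circ$ at $n\in\mathcal N$. It vanishes on the tangent space of $\mathcal N$, so its rank is at most that of $A$. After shrinking $\mathcal N$, its nonzero eigenvalues are therefore close to those of $A$, and requirement 3 holds for $A_n$.

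*Step 2: property (6) holds at every $(n,v)$ with $n\in\mathcal N$.* If $v$ is empty, then $X_p(n)=0$ and there is nothing to prove. Otherwise write each $Y\in\mathcal L$ as $Y^\circ\oplus S_Yv$, with $S_Y\in\mathfrak s$. The set
$$\mathfrak k=\{S_Y:\ Y\in\mathcal L',\ Y^\circ(n)=0\}$$
is a subalgebra of $\mathfrak s$. It suffices to show that $S_p\in\mathfrak k$.

The map $\mathcal T:Y\mapsto[Y,X_p]$ acts as $A_n$ on $Y^\circ(n)$ and as $\operatorname{ad}$ on $S_Y$. Let $\chi(x)=x\det(xI-A_n)$. Then $\chi(\mathcal T)Y\in\mathcal L'$, and its first part vanishes at $n$ by the Cayley-Hamilton theorem. Since $\chi$ vanishes at no nonzero eigenvalue of $\operatorname{ad}$, the algebra $\mathfrak k$ contains $[S_p,\mathfrak s]$. So it contains the subalgebra $\mathfrak i$ generated by $[S_p,\mathfrak s]$.

Both summands of $\mathfrak s=[S_p,\mathfrak s]\oplus\ker\operatorname{ad}$ normalize $\mathfrak i$, so $\mathfrak i$ is an ideal. Since $\mathfrak s$ is closed under transposition, the orthogonal complement $\mathfrak i^\perp$ in $\mathfrak s$ is also an ideal. Let $Z$ be the projection of $S_p$ onto $\mathfrak i^\perp$. Then $[Z,\mathfrak s]\subseteq\mathfrak i\cap\mathfrak i^\perp=0$.

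All matrices in $\mathfrak s$ are block diagonal, with one traceless part for each short unit. Consider a short unit adjacent to both $i$ and $o$. It has at least three edges, because $p$ is not private. Its part of $Z$ commutes with $E_{ee'}+E_{e'e}$ for every incoming edge $e$ and outgoing edge $e'$, where the $E_{ee'}$ are matrix units. The squares of these matrices are $E_{ee}+E_{e'e'}$, and with at least three edges their products and differences give every $E_{ee}$. So this part of $Z$ is diagonal, hence scalar, hence zero.

At all other short units $S_p$ vanishes. Therefore $\|Z\|^2=\langle Z,S_p\rangle=0$, and $S_p\in\mathfrak i\subseteq\mathfrak k$.

*Step 3: property (6) holds almost everywhere.* At $(0,0,y^0)$ the first parts of the fields $\mathcal T^kX_q$, $k\ge1$, span the range of $A$. This range is complementary to the tangent space of $\mathcal N$. By the submersion theorem, the flows of finitely many such fields carry the points $(n,v)$ onto a set with nonempty interior. These flows preserve (6), so (6) holds on a nonempty open set.

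Let $d$ be the maximum of $\dim\mathcal L'(\omega)$, and let $\Omega$ be the set where it is attained. By analyticity, $\Omega$ is open and has full measure. For any $Y_1,\dots,Y_d\in\mathcal L'$, the analytic function $X_p\wedge Y_1\wedge\dots\wedge Y_d$ vanishes wherever (6) holds. It therefore vanishes everywhere, and (6) holds throughout $\Omega$.

*Step 4: the loops.* Let $\omega_0\in\Omega$. Near $(\omega_0,0)$ the distribution $\tilde{\mathcal L}$ has constant dimension $k=d+|P|$. Take a Frobenius chart around this point whose $\omega$-coordinates lie in $V$.

Take $k$ generators and small times as in (F2). Follow them by the $k$ inverse flows in reverse order, with those times held fixed. The resulting composition preserves each leaf of the chart. At the chosen times it is the identity, and its derivative in the first $k$ times maps onto the tangent space of the leaf.

By the implicit function theorem, adjusting these $k$ times carries any point near $(\omega_0,0)$ to any nearby point of its leaf. By (6), the points $(\omega,0)$ and $(\omega,\pm\delta\mathbf e_p)$ lie on the same leaf. For small $\delta$ this proves the claim with $m=2k$. ■

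## 4 Relative Loss Bounds for On-line Learning

Choose one private block $B_p$ for each private pair $p$. Let $\sigma_p$, $\Psi_p$ and $F_p$ be the functions attached to it in Section 2. We say that $W^*$ is *privately supported* if $W_p^*=0$ for all other pairs.

**Theorem 5** *Fix a network, an admissible link and positive rates $\rho_e$. For almost every $\omega_0$, the CT update (1) satisfies the following for every $W^*$.*

- *If $W^*$ is privately supported, then for all $\eta$, $T$ and all streams of convex losses,*
$$R_T(W^*)\le\frac1\eta\Big(\sum_{p\text{ private}}\Delta_{F_p}\big(W_p^*,\sigma_p(0)\big)+\sum_{B\text{ not chosen}}\Phi_B(\omega_0)\Big).$$
- *If $W^*$ is not privately supported and (A), (B) or (C) holds, then there are $c>0$ and $K\ge0$ such that, for all $\eta$ and $T$, some stream of linear losses with $\|g_t\|\le1$ gives*
$$R_T(W^*)\ge cT-K/\eta .$$
*We may take $K=0$ unless $W^*=W(\omega_0)$.*

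**Proof** For the first part, drop the blocks that were not chosen from $\Phi(\omega_T)$ in (5). The block $B_p$ then contributes
$$\Psi_p(0)-\Psi_p(s)+W_p^*s=\int_0^s(W_p^*-\sigma_p(r))\,dr,\qquad s=s_T[p].$$
By Lemma 1 this is largest at $s=F_p(W_p^*)$. Integrating by parts, its value there is $\Delta_{F_p}(W_p^*,\sigma_p(0))$.

For the second part, choose a pair $p$ that is not private and has $W_p^*\ne0$. Take the loop of Proposition 2 at $\omega_0$, with the sign of $W_p^*$. The gradient $-\operatorname{sign}(\tau_j)\mathbf e_{p_j}$, presented for time $|\tau_j|/\eta$, produces its $j$-th piece. One round lasts at most $m/\eta$ and restores the weights. By (5) it adds $\delta|W_p^*|/\eta$ to the regret. Repeating it and then presenting zero losses gives
$$R_T(W^*)\ge\lfloor\eta T/m\rfloor\,\delta|W_p^*|/\eta .$$
This proves the bound, with $K=0$ when $\eta T\ge m$.

Suppose finally that $\eta T<m$ and $W_q(\omega_0)\ne W_q^*$ for some $q$. Present $\pm\epsilon\mathbf e_q$ throughout, with the sign of $W_q(\omega_0)-W_q^*$. The weights follow $X_q$ for a time of at most $\epsilon m$. For a small constant $\epsilon$, the difference $W_q-W_q^*$ keeps its sign and half its size. The regret is again at least $cT$. ■

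The lower bound extends to linear regression with bounded labels when $W^*\ne W(\omega_0)$. Take the stream built for the rate $\lambda\eta$. Each of its gradients concerns a single input. Use that input's unit vector as the instance $x_t$, and choose the label so that half the squared error has gradient $\lambda g_t$. The regret for this loss is at least
$$\lambda cT-\tfrac12\int_0^T\|(W(\omega_t)-W^*)x_t\|^2dt .$$
The weights stay in a bounded set that does not depend on $\lambda$. So this is linear in $T$ for a large constant $\lambda$.

We turn to discrete time. Fixed steps can become unstable when the weights are large. We say that the update is *reset at level $\Theta$* if the weights are replaced by $\omega_0$ whenever a step produces $\Phi>\Theta$.

**Theorem 6** *Fix a network, an admissible link and positive rates $\rho_e$. For almost every $\omega_0$, the DT update (2) satisfies the following.*

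- *For every $U$ there are $K,c>0$ with this property. If the update is reset at level $2K$, $\|g_t\|\le1$ and $\eta^2T\le c$, then $R_T(W^*)\le K/\eta$ for all privately supported $W^*$ with $\|W^*\|_\infty\le U$. In particular, $\eta=\sqrt{c/T}$ gives regret $O(\sqrt T)$.*
- *Suppose (A), (B) or (C) holds, and $W^*\ne W(\omega_0)$ is not privately supported. Let the update run without resets, or with resets at a fixed level above $\Phi(\omega_0)$. Then there is $c>0$ such that, for all $\eta$ and $T$, some sequence of linear losses with $\|g_t\|\le1$ gives*
$$R_T(W^*)\ge c\,\min\{T,\sqrt T/\eta\}.$$

**Proof** For the first part, put
$$K_0=\sum_{p\text{ private}}\sup_s\big(U|s|-\tfrac12\Psi_p(s)\big),\qquad K=\Phi(\omega_0)+K_0+2 .$$
These are finite by Lemma 1, and $2K>\Phi(\omega_0)$.

For each private $p$, take a compact arc of the integral curve of $B_p$ that contains the start and has $\Psi_p>2K+3$ at both ends. Around this arc choose flow-box coordinates $(\tau_p,\zeta_p)$. They satisfy $X_p\tau_p=1$ and $X_p\zeta_p=0$, and on the arc $\tau_p=s$ and $\zeta_p=0$. Make the box so thin that $|\Phi_{B_p}-\Psi_p(\tau_p)|\le1/|P|$ in it.

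While $\Phi\le2K$ and the chosen blocks are in their boxes, one step changes

- $\tau_p$ by $-\eta g_t[p]+O(\eta^2)$,
- $\zeta_p$ by $O(\eta^2)$, and
- $\Phi$ by $-\eta\,g_t\cdot W(\omega_t)+O(\eta^2)$.

The constants are uniform by compactness, so the errors accumulate to $O(c)$. For small $c$, the iterates cannot leave a box through its side. They cannot leave through an end either, since steps are small and every iterate has $\Phi\le2K+1$.

Consider the trials of one run between resets, and let $\bar\omega$ be the last iterate produced in it. Summing the changes shows that, for small $c$, the regret $R$ of this run satisfies
$$\eta R\le\Phi(\omega_0)-\Phi(\bar\omega)+\sum_{p\text{ private}}W_p^*\tau_p(\bar\omega)+1\le K-\tfrac12\Phi(\bar\omega).$$
A run that ends in a reset has negative regret. The last run has regret at most $K/\eta$.

For the second part, choose $p$ and the sign as in Theorem 5. Apply Proposition 2 with a bounded $V$ on whose closure $\Phi$ is below the reset level. Let
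$$N=\big\lceil\max\{1/\eta,\sqrt T,N_0\}\big\rceil$$
for a large constant $N_0$. In each round take the loop at the *current* weights, and present the gradient $-\tau_j\mathbf e_{p_j}/(\eta N)$ for $N$ trials, $j=1,\dots,m$.

In the coordinates $f(\omega[e])$ this is Euler's method for the loop, with steps of at most $1/N$. So a round displaces the weights by $O(1/N)$. By comparison with (5), its regret is
$$\big(\delta|W_p^*|-O(1/N)\big)/\eta\ \ge\ \delta|W_p^*|/(2\eta).$$
The weights remain close enough to $\omega_0$ for $\Omega(N)$ rounds. If $T\ge mN$, we can therefore complete $\Omega(T/N)$ rounds, because $T/N\le N$. Zero losses fill the remaining trials, and the regret is $\Omega(T/(\eta N))$.

If $T<mN$, present $\pm\epsilon\mathbf e_q/(\eta N)$ throughout, as at the end of the proof of Theorem 5. This also gives $\Omega(T/(\eta N))$. Finally, $\eta N=O(\max\{1,\eta\sqrt T\})$. ■

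The constants in both theorems depend on the network, the link, the rates and the start. Those in the lower bounds also depend on $W^*$.

## 5 The Batch Setting and Mirror Descent

Suppose the convex loss $L$ does not depend on time. Then $L(W(\omega_t))$ is nonincreasing under (1), as observed in [WJ97]. Hence
$$L(W(\omega_T))-L(W^*)\le R_T(W^*)/T .$$
If every pair is private, Theorem 5 bounds the right side by $O(1/(\eta T))$ for every $W^*$ and almost every start. The rest of the network is arbitrary.

One might expect relative loss bounds to exist only when the matrix $W$ itself follows mirror descent. In that case $W(\omega_t)$ would be determined by $s_t$. The next theorem shows that this requires more. Its proof evaluates a bracket obstruction, of the kind used in [LWLA22], at our saddle.

**Theorem 7** *Fix any network, an admissible link and positive rates $\rho_e$. For almost every $\omega_0$, the matrix $W(\omega_t)$ produced by (1) is a function of $s_t$ if and only if every block is private. In that case $W$ follows the CT main update for a component-wise link.*

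**Proof** If every block is private, then $W_p$ is the sum of the functions $\sigma(s_t[p])$ of the blocks that join $p$. The inverse of this increasing sum is the required link.

Conversely, suppose $W$ is a function of $s$. By (F1), the flow of any $Y\in\mathcal L'$ reaches only weights that can be reached with $s=0$. So $YW_q(\omega_0)=0$ for all $q$. It suffices to show that, if some block is not private, one of the analytic functions $YW_q$ is not identically zero.

Let $p=(i,o)$ be a pair joined by such a block. Define $H$, $z$, $a$, $y$ and $A$ as in Section 3, with nothing set aside. Take a component $C$ of $H$ in that block. Some edge touches $C$ and lies on no path from $i$ to $o$, so we can choose $q$ as in the proof of Lemma 4.

Let $Y=[[X_q,X_p],X_p]$. It vanishes on direct edges. At a point with $z=a=0$ and $y$ positive, its other coordinates are those of $A^2X_q$. At this point the $(z,a)$-parts of $X_q$ and $\nabla W_q$ agree. Hence $YW_q=\|AX_q\|^2$, which is positive by (7). ■

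Under (A), (B) or (C), networks thus fall into three classes. If every block is private, the matrix follows mirror descent. If every pair is private but some block is not, it does not, yet there is a relative loss bound against every matrix. In all remaining networks the worst-case regret against almost every matrix is linear.

## 6 Conclusion

For the networks covered here, the existence of a relative loss bound depends only on the graph. A bound exists precisely for those entries that have a private block. Such a block runs a main update of its own, and the other blocks add only a constant to the bound.

The converse remains open for non-generic rates in two situations: when a short unit has a hidden neighbor, and when short units are combined with a nonlinear link. We have not treated shared weights, or links such as $\ln$ whose domain excludes zero. In discrete time our lower bound is linear only for $\eta=O(1/\sqrt T)$, and the exact regret for larger steps is not determined here.
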